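# Optimal Regret for Group Meritocratic Fairness in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under group meritocratic fairness, a learner sees one candidate from each of $K$ groups and should select the one whose expected reward ranks highest within its own group. For independent groups, $d$-dimensional features and $T$ rounds, Grazzi et al. (2022) proved a regret bound of $\tilde O(K^3+\sqrt{dT})$. They left open whether it is optimal and what happens without independence. We answer both questions. Let $D=dM^2$, where $M$ bounds the density of the expected rewards. For independent groups, the minimax regret is
$$\tilde\Theta\Big(\min\big\{T,\ \sqrt{DT},\ KD\,(T/D)^{1/(K+2)}\big\}\Big).$$
Two groups thus give the rate $T^{1/4}$, and three give $T^{1/5}$. Our algorithm selects each group with probability exactly $1/K$ in every round and has polylogarithmic regret on every fixed instance. For dependent groups, the minimax regret is $\tilde\Theta(D^{1/3}T^{2/3})$ once $T\ge d^3D$.

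## 1 Introduction

In a linear contextual bandit, a learner repeatedly selects one of several candidates and observes a noisy reward that is linear in the candidate's features. Hiring, lending and admissions are typical applications.

Rewards are often not comparable across groups. Citation counts, for example, mean different things in different disciplines. Grazzi et al. [9] therefore compare candidates by their *relative rank*, the quantile of their expected reward within their own group. The regret is the total relative rank lost against a policy that always selects the highest one. Their algorithm, Fair-Greedy, has regret $\tilde O(K^3+\sqrt{dT})$ with high probability when the groups are independent and the features are absolutely continuous. They ask for lower bounds, for the optimal rate, and for a relaxation of these assumptions.

Our starting point is the Bi-Level Fairness of Pokhriyal et al. [14], a notion for bandits without contexts. It guarantees each group its exposure regardless of how learning proceeds, and it shares that exposure within the group in proportion to merit. The regret then splits into a group term and a within-group term. Because selection follows merit, the arms that matter for the second term are also the arms that get sampled.

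Group meritocratic fairness states no exposure constraint, yet its optimal policy has this two-level form. Each group receives exposure $1/K$, and a candidate of rank $u$ is selected with probability $u^{K-1}$. We impose the same exposure on the learner and obtain an exact decomposition of the regret. Exact exposure cancels the first-order effect of estimation errors, so the within-group term is quadratic in them.

Two difficulties remain. First, [14] assumes that merit is bounded away from zero, whereas $u^{K-1}$ vanishes at the bottom of each group. This turns out to determine the exponent $1/(K+2)$. Second, the optimal dependence on $d$ calls for directed exploration, which must not disturb the exposure of the groups.

### Contributions

1. We give an algorithm, BL-Rank, that has exact group exposure and attains the rate in the abstract. It needs no eigenvalue condition, no continuity of the features and no knowledge of $M$.
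2. We show that the same algorithm has polylogarithmic regret on every fixed instance with independent groups.
3. We prove a lower bound that matches in $K$, $d$, $M$ and $T$, up to logarithmic factors.
4. We show that without independence the optimal rate is $T^{2/3}$, so no algorithm extends the $\sqrt T$ guarantee of [9] to that case.

## 2 Related Work

Joseph et al. [10] introduced meritocratic fairness in bandits. Patil et al. [13] enforce minimum exposure at all times, Wang et al. [17] make exposure proportional to merit, and Pokhriyal et al. [14] combine these two requirements. Zhang and Wang [19] and Xue et al. [18] recently found optimal rates for contextual bandits under merit-ordering and Lipschitz constraints, respectively. None of these works measures regret in ranks.

Kearns et al. [11] proposed comparing individuals by their within-group quantiles, with scores observed before selection. Selecting the highest quantile also appears in fair division, where the selection probability $u^{K-1}$ is familiar [3]. The closest work is [9]. We follow it in learning the scores and calibrating the ranks on different rounds. We know of no later improvement of its bound, and of no earlier lower bound for its problem.

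Several of our tools are standard. Randomized ranks come from conformal prediction [16] and have been used to obtain demographic parity in regression [6]. Keeping a regression design independent of its own noise goes back to Auer [2], and determinant doubling appears in [1]. Designs for random contexts are studied in [15], and fast rates under margin and eigenvalue conditions in [8]. For dependent groups we use a threshold rule in the style of selective sampling [4]. The $T^{2/3}$ rate there comes from costly information, as in partial monitoring [5].

## 3 Model and Preliminaries

Let $K,T\ge2$. In round $t$, a *slate* $(X_{t,1},\dots,X_{t,K})$ of vectors in $\mathbb R^d$ is drawn from a fixed unknown law, independently of the past. We write $(X_1,\dots,X_K)$ for a fresh slate. The learner selects a group $a_t$ and observes
$$y_t=z(x_t)+\eta_t,\qquad x_t=X_{t,a_t},\qquad z(x)=\langle\mu,x\rangle .$$
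The vector $\mu$ is unknown. The noise $\eta_t$ is centered and 1-subgaussian given the past, the slate and $a_t$.

**Assumption 1.** We have $\|X_a\|\le1$ and $\|\mu\|\le S$ for a known $S\ge1$. Each $z(X_a)$ has a density bounded by $M$, where $M\ge1$.

**Assumption 2** (Independent groups). The vectors $X_1,\dots,X_K$ are independent.

Up to rescaling, the analysis in [9] uses both assumptions. Assumption 2 is in force except in Section 5.5 and Appendix A.4. We put $D=dM^2$, and $\lesssim$ hides absolute constants only.

### 3.1 Group Meritocratic Fairness

**Definition 1** ([9]). Let $F_a$ be the distribution function of $z(X_a)$. The relative rank of a candidate is $U_{t,a}=F_a(z(X_{t,a}))$. The expected fair regret is
$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\Big(\max_aU_{t,a}-U_{t,a_t}\Big).$$

**Definition 2.** A policy has *exact group exposure* if $\mathbb P(a_t=a)=1/K$ for all $a$ and $t$.

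This is the information-averaged demographic parity of [9]. It implies the Group Exposure Fairness of [14] for every admissible quota. The ranks $U_a=F_a(z(X_a))$ are independent and uniform on $[0,1]$, which gives the following.

**Observation 1.** The optimal policy has exact group exposure. Given $X_a$, it selects group $a$ with probability $U_a^{K-1}$.

The second-moment matrix of the optimal candidate is therefore $\Sigma=\sum_a\mathbb E[U_a^{K-1}X_aX_a^\top]$. Let $\lambda_*\in(0,1]$ be its smallest nonzero eigenvalue. Since $U_a>0$ almost surely, every $X_a$ lies in the range of $\Sigma$ almost surely.

### 3.2 Scores and Ranks

A *score* is a measurable real function $s$ on the unit ball. To break ties, each candidate receives an independent uniform tag $\xi\in[0,1]$ on arrival. The *$s$-order* compares the pairs $(s(x),\xi)$ lexicographically.

The *population rank* $V_a^s$ of the tagged candidate $X_a$ is the conditional probability that an independent candidate from group $a$ lies below it in the $s$-order. It is uniform on $[0,1]$ for every $s$, and $V_a^z=U_a$. When $s$ depends on data, expectations involving $X_a$ and $V_a^s$ are over a fresh candidate, with the data held fixed.

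We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [12]: the empirical distribution function of $n$ i.i.d. variables is uniformly within $\epsilon$ of the true one with probability at least $1-2e^{-2n\epsilon^2}$.

## 4 BL-Rank: Proposed Algorithm

The algorithm has two levels. One turns any score into a selection with exact group exposure, and the other chooses the score. Put
$$\Lambda=\lceil\ln(5KT^3)\rceil,\quad \beta=1+\sqrt{2\Lambda},\quad J=\lceil\log_2T\rceil,\quad Q=\lceil d\log_2(1+TS^2)\rceil .$$
For epoch $m\ge1$, put
$$k_m=\min\{K,2^m\},\qquad \tau_m=2^{-m-2},\qquad n_m=2\Lambda/\tau_m^2=32\Lambda4^m .$$

### Group Selection Strategy

Each candidate is compared with a reference sample from its own group. While that sample is too small to separate $K$ competitors, only a random shortlist of groups competes.

**Subroutine 1:** Select$(s,k,\mathcal R)$, where $\mathcal R$ consists of $n$ earlier slates.

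1. Let $C_a$ be the number of group-$a$ candidates in $\mathcal R$ that lie below the current one in the $s$-order.
2. Put $W_a=(C_a+\zeta_a)/(n+1)$, with fresh independent uniform $\zeta_a\in[0,1]$.
3. Draw a uniformly random set of $k$ groups and return the one with the largest $W_a$.

### Within-Group Scoring Strategy

The algorithm keeps an interval $\mathcal I_m(x)$ for each reward $z(x)$. A candidate that is poorly covered by the current epoch's data receives the upper end of its interval. Every other candidate receives the lower end. The threshold for poor coverage is drawn at random.

**Algorithm 1:** BL-Rank, stopped after $T$ rounds.

Set $\mathcal I_1(x)=[-S,S]$ and select uniformly at random for $n_1$ rounds. Then, for each epoch $m=1,2,\dots$:

1. Set $A=S^{-2}\mathrm{Id}$.
2. Repeat the following *phase* $Q$ times.
   - Let $\mathcal R$ be the $n_m$ most recent slates. It stays fixed during the phase.
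   - For $j\in[J]$, let $B_j=\{x:x^\top A^{-1}x>2^{-j}\}$. Let $s_j(x)=\max\mathcal I_m(x)$ on $B_j$ and $s_j(x)=\min\mathcal I_m(x)$ elsewhere.
   - In each of the next $5n_m$ rounds, draw $j\in[J]$ uniformly and play Select$(s_j,k_m,\mathcal R)$. Call the first $n_m$ of these rounds *learning rounds*.
   - At the end of the phase, add $x_tx_t^\top$ to $A$ for each of its learning rounds.
3. Put $A_m=A$ and $\hat\mu_m=A_m^{-1}\sum_t y_tx_t$, summing over the learning rounds of this epoch.
4. Let $\tilde{\mathcal I}_m(x)$ be the closed interval with center $\langle\hat\mu_m,x\rangle$ and radius $\beta\|x\|_{A_m^{-1}}$. Put $\mathcal I_{m+1}(x)=\mathcal I_m(x)\cap\tilde{\mathcal I}_m(x)$ if this is nonempty, and $\mathcal I_{m+1}(x)=\mathcal I_m(x)$ otherwise.

Intervals are evaluated only at observed candidates, so the running time is polynomial.

## 5 Theoretical Results

This section establishes:

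1. the exposure guarantee of BL-Rank;
2. a decomposition of its regret;
3. upper and lower bounds of order $\Psi=\min\{T,\sqrt{DT},KD(T/D)^{1/(K+2)}\}$;
4. the optimal rate for dependent groups.

### 5.1 Exposure Guarantee of BL-Rank

**Theorem 2.** BL-Rank has exact group exposure.

*Proof.* The claim is clear for the first $n_1$ rounds. Since $n_{m+1}=4n_m$, the reference slates of a phase arrive after all learning rounds of earlier phases. The score of a round is therefore independent of both the reference and the current slate.

Given the score, exchangeability makes $C_a$ uniform on $\{0,\dots,n\}$. Hence the $W_a$ are independent and uniform on $[0,1]$, and the claim follows by symmetry. ∎

### 5.2 Regret Decomposition Theorem

For reference size $n$ and shortlist size $k\ge2$, define the *merit function*
$$h(v)=\mathbb E\bigg[\Big(\frac{\mathrm{Bin}(n,v)+\zeta}{n+1}\Big)^{k-1}\bigg],$$
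where $\zeta$ is uniform on $[0,1]$ and independent of the binomial. The within-group regret of a score is
$$\rho_a(s)=\mathbb E\big[U_a\big(h(U_a)-h(V_a^s)\big)\big].$$

**Theorem 3** (Regret decomposition). For a fixed score $s$ and a fresh reference sample, the expected regret of one call to Select equals
$$\Gamma+\frac kK\sum_a\rho_a(s).$$
Here $\Gamma$ does not depend on $s$, and $\Gamma\le\frac1{k+1}-\frac1{K+1}+\frac1{n+2}$. Moreover, $k\int_0^1h=1$.

*Proof.* Given the tagged candidate of group $a$, the count $C_a$ is $\mathrm{Bin}(n,V_a^s)$, and the other $W_b$ are independent and uniform. So the candidate is selected with probability $\frac kKh(V_a^s)$. Taking expectations and summing over $a$ gives $k\int h=1$. The regret is
$$\frac K{K+1}-\frac kK\sum_a\mathbb E[U_ah(V_a^s)].$$
This is the stated identity, with $\Gamma$ equal to the regret of the score $z$.

For that score, $\mathbb E[U_a\mid C_a]=\frac{C_a+1}{n+2}\ge\frac{n+1}{n+2}W_a$. By independence across groups, the selected candidate has expected rank at least $\frac{n+1}{n+2}\cdot\frac k{k+1}$. The bound on $\Gamma$ follows. ∎

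### 5.3 Regret of BL-Rank

We bound $\rho_a$ by an estimation error weighted by merit, and then bound that error. The three lemmas below are proved in the appendix.

#### Bounding the regret within a group

**Lemma 4.** The function $h$ is a polynomial of degree at most $k-1$ with nonnegative coefficients. Hence $h$ and $h'$ are nondecreasing and $vh'(v)\le kh(v)$. Also, $h(v)\le\min\{1,v+k/n\}^{k-1}$.

**Lemma 5.** Fix a score $s$. Put $w_a=|F_a(s(X_a))-U_a|$ and $G_a=\max\{U_a,V_a^s\}$. Then:

- (a) $\rho_a(s)\le\mathbb E[w_ah(G_a)]$;
- (b) $\rho_a(s)\le2\,\mathbb E[w_a^2h'(G_a)]$;
- (c) $\rho_a(s)\le\frac{10k}u\,\mathbb E[w_a^2h(G_a)]+32ku^2h(u)$ for every $u\in(0,1)$.

By (b), an error at rank $v$ costs in proportion to $h'(v)$, while data at that rank arrive in proportion to $h(v)$. Part (c) replaces the minimum merit assumption: ranks above $u$ are sampled often enough, and ranks below $u$ cost little.

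#### Bounding the estimation error

Let $\mathcal N_m$ be the set of $x$ with $z(x)\notin\tilde{\mathcal I}_i(x)$ for some $i\le m$. Call a score *$m$-plausible* if $s(x)\in\mathcal I_m(x)$ for all $x\notin\mathcal N_m$. The true score $z$ is $m$-plausible, and so is every score used in epoch $m+1$. Put
$$\ell_m(x)=\min\{1,x^\top A_m^{-1}x\},\qquad \nu_m=\sum_a\mathbb P(X_a\in\mathcal N_m).$$

**Lemma 6.** Suppose that epoch $m$ ends before round $T$. Let $k=k_{m+1}$ and $\bar h(v)=\min\{1,v+\tau_{m+1}\}^{k-1}$. There is an event of probability at least $1-1/T$, determined by the history up to the epoch's last learning round, on which $\nu_m\le1/T$ and
$$\frac kK\sum_a\mathbb E\big[\ell_m(X_a)\,\bar h(V_a^s)\big]\lesssim\Lambda4^{-m}\qquad\text{for every $m$-plausible } s .$$

Combining these lemmas gives the main upper bound.

**Theorem 7.** Under Assumptions 1 and 2, BL-Rank satisfies
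$$\mathfrak R_T\lesssim\ln^5(KST)\cdot\min\{\Psi,\ KD/\lambda_*\}.$$

*Proof.* Consider a round $t$ of epoch $m+1$, where $m\ge1$. Let $r_t$ be its expected regret. Put $k=k_{m+1}$ and $\varepsilon=M^2\Lambda^24^{-m}$. We claim that
$$r_t\lesssim\min\big\{\sqrt\varepsilon,\ K\varepsilon^{1-1/(K+2)},\ K\varepsilon/\lambda_*\big\}.\tag{1}$$
We may assume $\varepsilon\le1$. Failure of the event in Lemma 6 costs at most $1/T\le4^{-m}\le\varepsilon$.

Condition on the index $j$ and on the history up to the last learning round of the preceding phase, and suppose that the event holds. The score $s$ is now fixed and the reference is fresh, so Theorem 3 applies.

For $x\notin\mathcal N_m$, both $s(x)$ and $z(x)$ lie in $\tilde{\mathcal I}_m(x)$. Since $F_a$ is $M$-Lipschitz and $w_a\le1$,
$$w_a^2\le4M^2\beta^2\ell_m(X_a)+\mathbf 1\{X_a\in\mathcal N_m\}.\tag{2}$$
We have $k/n_{m+1}\le\tau_{m+1}$, so Lemma 4 gives $h(G_a)\le\bar h(U_a)+\bar h(V_a^s)$. Applying Lemma 6 to both $z$ and $s$ yields
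$$\mathcal E:=\frac kK\sum_a\mathbb E[w_a^2h(G_a)]\lesssim\varepsilon .$$

*First bound.* We have $\frac kK\sum_a\mathbb E\,h(G_a)\le2$. Lemma 5(a) and Cauchy–Schwarz bound the within-group term by $\sqrt{2\mathcal E}$. Also $\Gamma\lesssim2^{-m}\le\sqrt\varepsilon$.

If $k<K$, then $K>2^m$ and so $\sqrt\varepsilon\le K\varepsilon$. The other two bounds then follow from the first. Assume from now on that $k=K$, which gives $\Gamma\le\varepsilon$.

*Second bound.* Take $u=\frac14\varepsilon^{1/(K+2)}$. Then $u\ge\frac14\sqrt\varepsilon\ge\tau_{m+1}$, so $h(u)\le(2u)^{K-1}$. By Lemma 5(c),
$$\sum_a\rho_a(s)\le\frac{10K\mathcal E}u+8K^2(2u)^{K+1}\lesssim\big(K+K^22^{-K}\big)\,\varepsilon^{1-1/(K+2)} .$$

*Third bound.* The range of $\Sigma$ contains all candidates, so it is invariant under $A_m$. Let $v$ be a top unit eigenvector of $A_m^{-1}$ on this subspace, and let $\gamma$ be the minimum of its eigenvalue and $1$. Almost surely,
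$$\gamma\langle v,X_a\rangle^2\le\ell_m(X_a)\le\gamma .$$
Since $U_a^{K-1}\le\bar h(U_a)$, Lemma 6 for the score $z$ gives $\gamma\lambda_*\lesssim\Lambda4^{-m}$. We also have $\mathbb E\,h'(G_a)\le2\int_0^1h'\le2$ and $h'\le K$. Lemma 5(b) and (2) now give
$$\sum_a\rho_a(s)\lesssim KM^2\beta^2\gamma+K\nu_m\lesssim K\varepsilon/\lambda_* .$$
This proves (1).

*Summation.* Let $\tilde D=CQM^2\Lambda^3$ for a large absolute constant $C$. A round of epoch $m+1$ has $t\lesssim Q\Lambda4^m$, so $\varepsilon\le\tilde D/t$. Rounds before epoch 2 have $t\le\tilde D$. Hence (1) holds in every round with $\tilde D/t$ in place of $\varepsilon$. Now sum each bound over $t$, using
$$\sum_{t\le T}(\tilde D/t)^{1-1/(K+2)}\le\tilde D\,(T/\tilde D)^{1/(K+2)}\sum_{t\le T}\frac1t$$
for the second. The theorem follows from $D\le\tilde D\lesssim D\ln^4(KST)$ and $\mathfrak R_T\le T$. ∎

Since $\lambda_*>0$ always, the regret is polylogarithmic in $T$ on every fixed instance. If $T$ is unknown, restarting with doubled horizons preserves Theorem 2 and costs at most one more logarithm in Theorem 7.

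### 5.4 Lower Bound

**Theorem 8.** Let $d\ge2$ and $S\ge4\sqrt d$. For every algorithm there is an instance with Gaussian noise, satisfying Assumptions 1 and 2, on which
$$\mathfrak R_T\gtrsim\Psi/\ln(2K).$$
If $T\ge K^2D$, the factor $\ln(2K)$ can be dropped.

For long horizons, the hard instance confines the informative features to candidates of low rank $u$. Such a candidate is the best one in only about $Tu^K$ rounds, and selecting it in the other rounds is costly. Taking $M=\sqrt T$ in the theorem also shows that no sublinear worst-case bound holds without a bound on the density.

### 5.5 Dependent Groups

Without Assumption 2, Observation 1 fails. Some candidates may never be worth selecting, although their rewards determine the ranks of others in their group.

**Theorem 9.** Under Assumption 1 alone, an algorithm that knows $M$ achieves
$$\mathfrak R_T\lesssim\ln^2(KST)\,D^{1/3}T^{2/3}.$$
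Conversely, if $d\ge2$, $S\ge4\sqrt d$ and $T\ge d^3D$, every algorithm has $\mathfrak R_T\gtrsim D^{1/3}T^{2/3}$ on some instance with Gaussian noise that satisfies Assumption 1.

Both lower bounds hold even if the learner knows the law of the slates. They also hold with absolutely continuous features, as required in [9] (Appendix A.5).

## 6 Conclusion

For fixed $K$, $d\ge2$ and $M$, the minimax regret of group meritocratic fairness is $T^{1/(K+2)}$ with independent groups and $T^{2/3}$ without independence, up to logarithmic factors. In the independent case, exact group exposure costs at most logarithmic factors. We have not determined the sharp logarithms, nor the rate for dependent groups when $T<d^3D$. The trade-off between fair regret and reward, also raised in [9], is not addressed here.

## A Missing Proofs

### A.1 Bounding the Regret within a Group

**Proof of Lemma 4.** Let $C\sim\mathrm{Bin}(n,v)$. Writing $C$ as a sum of indicators shows that $\mathbb E\,C^j$ is a polynomial in $v$ of degree at most $j$ with nonnegative coefficients. Expanding $(C+\zeta)^{k-1}$ gives the first claim.

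For nondecreasing $g\ge0$,
$$\mathbb E[Cg(C)]=nv\,\mathbb E\,g(\mathrm{Bin}(n-1,v)+1)\le nv\,\mathbb E\,g(C+1).$$
Hence $\mathbb E(C+c)^j\le(nv+c)\,\mathbb E(C+c+1)^{j-1}$ for $c\ge0$ and $j\ge1$. Iterating from $c=1$ gives $\mathbb E(C+1)^{k-1}\le(nv+k)^{k-1}$. Together with $h\le1$, this proves the last claim. ∎

**Proof of Lemma 5.** Drop the indices and put $Y=F(s(X))$. Both $Y$ and $h(V)$ are nondecreasing along the $s$-order. Among all couplings of two bounded laws, the comonotone one maximizes the expected product [7]. Since $U$ and $V$ have the same law, $\mathbb E[Yh(V)]\ge\mathbb E[Yh(U)]$. Therefore
$$\rho\le\mathbb E\big[(U-Y)(h(U)-h(V))\big]\le\mathbb E\big[w\,|h(U)-h(V)|\big].\tag{3}$$
This gives (a).

For (b), let $b=\int_V^U(h(r)-h(V))\,dr\ge0$. Since $U$ and $V$ have the same law, $\mathbb E\int_V^Uh=0$ and $\mathbb E[Vh(V)]=\mathbb E[Uh(U)]$. So $\mathbb E\,b=\rho$. Because $h'\le h'(G)$ between $U$ and $V$,
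$$h'(G)\,b\ge\int_V^U(h(r)-h(V))\,h'(r)\,dr=\tfrac12\big(h(U)-h(V)\big)^2 .$$
It follows that $w|h(U)-h(V)|\le w\sqrt{2h'(G)b}\le b/2+w^2h'(G)$. Substituting into (3) gives (b).

For (c), we split $\mathbb E[w^2h'(G)]$. The event $\{G>u\}$ contributes at most $\frac ku\mathbb E[w^2h(G)]$ by Lemma 4.

Let $y$ be the essential supremum of $Y$ on $\{V\le u\}$. The event $\{G\le u\}$ has probability at most $u$. On it, $w\le\max\{u,y\}$ and $h'(G)\le kh(u)/u$. So it contributes at most $kh(u)\max\{u,y\}^2$. There are two cases.

- If $y\le4u$, this is at most $16ku^2h(u)$.
- If $y>4u$, the event $\{V>u,\ U\le y/2\}$ has probability at least $y/2-u\ge u$. On it, $Y\ge y$ by comonotonicity, so $w\ge y/2$. Hence $\mathbb E[w^2h(G)]\ge uh(u)y^2/4$, which gives $kh(u)y^2\le\frac{4k}u\mathbb E[w^2h(G)]$.

Adding the contributions and applying (b) proves (c). ∎

### A.2 Bounding the Estimation Error

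**Lemma 10.** Let $\mathcal T$ be a set of rounds after a fixed round $t_0$. Suppose that $\mathcal T$, the vectors $(x_t)_{t\in\mathcal T}$ and a vector $x$ are determined by all the slates, the learner's randomness and the rewards up to $t_0$. Let $A=S^{-2}\mathrm{Id}+\sum_{\mathcal T}x_tx_t^\top$ and $\hat\mu=A^{-1}\sum_{\mathcal T}y_tx_t$. Then, with probability at least $1-2e^{-\Lambda}$,
$$|\langle\hat\mu-\mu,x\rangle|\le\beta\|x\|_{A^{-1}} .$$

*Proof.* Condition on the listed variables. Future slates and random bits are independent of the past, so the noise after $t_0$ remains conditionally 1-subgaussian. We have
$$\langle\hat\mu-\mu,x\rangle=\sum_{t\in\mathcal T}(x^\top A^{-1}x_t)\,\eta_t-S^{-2}x^\top A^{-1}\mu .$$
The coefficients in the sum are fixed, and their squares add up to at most $\|x\|_{A^{-1}}^2$. The last term is at most $\|x\|_{A^{-1}}$ in absolute value. The subgaussian tail bound completes the proof. ∎

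The next lemma shows that $s_j$ exposes $B_j$ essentially as much as any plausible score does.

**Lemma 11.** Let $s,s'$ be scores and $B,\mathcal N$ be sets. Suppose that, outside $\mathcal N$, we have $s'\ge s$ on $B$ and $s'\le s$ off $B$. Let $\psi:[0,1]\to[0,1]$ be continuous and nondecreasing, with $\psi(0)=0$. Then
$$\mathbb E\big[\mathbf 1_B(X_a)\psi(V_a^{s'})\big]\ge\mathbb E\big[\mathbf 1_B(X_a)\psi(V_a^s)\big]-\mathbb P(X_a\in\mathcal N).$$

*Proof.* Fix $q$. The sets of tagged candidates $H=\{V_a^s>q\}$ and $H'=\{V_a^{s'}>q\}$ have equal probability.

If $x\in H\setminus H'$ and $x'\in H'\setminus H$, then $x$ is above $x'$ in the $s$-order and below it in the $s'$-order. This is impossible when $x\in B\setminus\mathcal N$ and $x'\notin B\cup\mathcal N$. So either $(H\setminus H')\cap B\subseteq\mathcal N$ or $(H'\setminus H)\setminus B\subseteq\mathcal N$.

As $\mathbb P(H)=\mathbb P(H')$, either inclusion gives $\mathbb P(B\cap H')\ge\mathbb P(B\cap H)-\mathbb P(\mathcal N)$. Integrate this inequality against $d\psi(q)$. ∎

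**Proof of Lemma 6.** Write $k'=k_m$, $\tau=\tau_m$ and $n=n_m$, and put $\psi(v)=(v-\tau)_+^{k'-1}$. Since the epoch is completed, $m$, $J$, $Q$ and $4^m$ are all at most $T$.

*Step 1: the event.* We require three properties.

(i) We have $\nu_m\le1/T$. Selections in an epoch do not depend on that epoch's rewards, so Lemma 10 gives $\mathbb E\,\nu_m\le2Kme^{-\Lambda}$. By Markov's inequality, (i) fails with probability at most $2KT^2e^{-\Lambda}$.

(ii) For each phase of the epoch, each $j$ and each group, the population ranks under $s_j$ of the reference candidates have an empirical distribution function within $\tau/2$ of the uniform one. The reference is independent of $s_j$. By DKW, (ii) fails with probability at most $2QJKe^{-\Lambda}\le2KT^2e^{-\Lambda}$.

(iii) Given the history at the start of a phase with matrix $A$, the variables $\min\{1,x_t^\top A^{-1}x_t\}$ of its learning rounds are i.i.d., with some mean $p$. We require that $p\le4\Lambda/n$ in every phase where their sum is at most $1$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the sum is at most $1$ with probability at most $e^{1-np/2}$. So (iii) fails with probability at most $Qe^{1-2\Lambda}\le Te^{-\Lambda}$.

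The total failure probability is at most $5KT^2e^{-\Lambda}\le1/T$. Assume from now on that all three properties hold.

*Step 2: a phase that learns little.* Each phase multiplies $\det A$ by at least $1+\sum_t x_t^\top A^{-1}x_t$, where the sum is over its learning rounds. Over the epoch, the determinant grows by a factor of at most $(1+TS^2)^d\le2^Q$. So in some phase this sum is at most $1$. Fix that phase. By (iii), it has $p\le4^{-m}$.

*Step 3: transfer to all plausible scores.* Consider a round of this phase that draws $j$. By (ii), $V_b^{s_j}<V_a^{s_j}-\tau$ implies $C_b<C_a$. Given the reference and its own features and tag, a shortlisted candidate is therefore selected with probability at least $\psi(V_a^{s_j})$. For every $m$-plausible $s$, Lemma 11 gives
$$Jp\ \ge\ \sum_j2^{-j}\frac{k'}K\sum_a\mathbb E\big[\mathbf 1_{B_j}(X_a)\psi(V_a^{s_j})\big]\ \ge\ \sum_j2^{-j}\frac{k'}K\sum_a\mathbb E\big[\mathbf 1_{B_j}(X_a)\psi(V_a^s)\big]-\nu_m .$$
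Since $A\preceq A_m$, we have $\ell_m\le2^{-J}+\sum_j2^{-j}\mathbf 1_{B_j}$. Also $k'\int_0^1\psi\le1$. Therefore
$$\frac{k'}K\sum_a\mathbb E\big[\ell_m(X_a)\psi(V_a^s)\big]\le J4^{-m}+\frac2T\lesssim\Lambda4^{-m}.\tag{4}$$

*Step 4: from $\psi$ to $\bar h$.* We have $2\le k'\le k\le2k'$, and so $\bar h(v)\le(v+\tau)^{k'-1}$. Put $u_0=k'\tau\le1/4$. For $v\ge u_0$,
$$\bar h(v)\le\Big(\frac{k'+1}{k'-1}\Big)^{k'-1}\psi(v)\le e^2\psi(v).$$
Thus (4) controls the ranks above $u_0$. The ranks below $u_0$ contribute at most
$$ku_0(2u_0)^{k'-1}\le16\,k'^3\,2^{-k'}\tau^2\lesssim4^{-m}.\qquad∎$$

### A.3 Lower Bound for Independent Groups

We use Assouad's method. Let $d'=d-1\ge d/2$, and let $\theta$ be uniform on $\{\pm1\}^{d'}$. In each construction the parameter is $\mu_\theta$, the law of the slates does not depend on $\theta$, and the noise is standard Gaussian. Each construction has $\|X_a\|\le1/\sqrt2$ and $\|\mu_\theta\|\le4\sqrt d$.

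Let $\bar R$ be the regret averaged over $\theta$. Let $\delta_i$ be the total variation distance between the laws of the whole history given $\theta_i=1$ and given $\theta_i=-1$. Put $\bar\delta=\frac1{d'}\sum_i\delta_i$.

**Lemma 12.** Let $\Delta_{t,i}$ be the change in $z(x_t)$ when $\theta_i$ is flipped. Then
$$\bar\delta^2\le\frac1{2d}\,\mathbb E\sum_{t,i}\Delta_{t,i}^2 .$$
Moreover, given the slate of round $t$, any guess of $\theta_i$ made before $y_t$ is observed is wrong with probability at least $(1-\delta_i)/2$.

*Proof.* By the chain rule, the KL divergence from the law of the history under $\theta$ to its law with $\theta_i$ flipped is $\frac12\mathbb E_\theta\sum_t\Delta_{t,i}^2$. Convexity and Pinsker's inequality give $\delta_i^2\le\frac14\mathbb E\sum_t\Delta_{t,i}^2$. Averaging over $i$ proves the first claim. The second is the two-point testing bound, since the current slate is independent of $\theta$ and the past. ∎

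**Proof of Theorem 8.** We use two constructions.

*Construction 1.* Put
$$u=\min\{1,(K^2D/T)^{1/(K+2)}\},\qquad\epsilon=\frac u{5K}.$$
Define the *top cell* $(u-\epsilon,u]$, the *middle cell* $(u-3\epsilon,u-2\epsilon]$ and the *bottom cell* $(u-5\epsilon,u-4\epsilon]$.

Each candidate independently draws a uniform $Y\in[0,1]$ and a uniform index $\iota\in[d']$. Let $\chi=1$ if $Y$ is in the top cell, $\chi=-1$ if it is in the bottom cell, and $\chi=0$ otherwise. Call the candidate *active* if $\chi\ne0$. With $\mathbf e_\iota$ a standard basis vector, put
$$X=\tfrac12\big(Y-2\epsilon\chi,\ \chi\mathbf e_\iota\big),\qquad\mu_\theta=\tfrac2M(1,\,2\epsilon\theta).$$
If $\theta_\iota=1$, then $Mz(X)=Y$. Otherwise $Mz(X)=Y-4\epsilon\chi$, which swaps the top and bottom cells. So $Mz(X)$ is uniform and equals the relative rank. An active candidate ranks in the top cell if $\chi\theta_\iota=1$, and in the bottom cell otherwise.

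Let $E_i$ be the event that one candidate is active with index $i$, another has $Y$ in the middle cell, and all others have $Y\le u-5\epsilon$. These events are disjoint, and
$$\mathbb P(E_i)=K(K-1)\frac{2\epsilon^2}{d'}(u-5\epsilon)^{K-2}=\frac{2u^K}{25d'}\Big(1-\frac1K\Big)^{K-1}\ge\frac{u^K}{34d'} .$$
On $E_i$, the decision whether to select the active candidate is a guess of $\theta_i$, and a wrong guess costs at least $\epsilon$. By Lemma 12,
$$\bar R\ge T\epsilon u^K(1-\bar\delta)/68 .\tag{5}$$

Let $N$ be the number of rounds in which an active candidate is selected. Such a round costs at least $\epsilon$ unless all ranks are at most $u+\epsilon$. Hence
$$\mathbb E\,N\le e^{1/5}Tu^K+\bar R/\epsilon .$$
So either $\bar R\ge T\epsilon u^K/2$ or $\mathbb E\,N\le2Tu^K$.

Selecting an active candidate gives $|\Delta_{t,i}|=4\epsilon/M$ for its own index, and all other $\Delta_{t,i}$ vanish. In the second case, Lemma 12 therefore gives
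$$\bar\delta^2\le\frac{8\epsilon^2\,\mathbb E\,N}D\le\frac{16\,Tu^{K+2}}{25K^2D}\le\frac{16}{25}.$$
By (5), both cases yield
$$\bar R\ge\frac{Tu^{K+1}}{1700K}.\tag{6}$$
If $T\ge K^2D$, then $Tu^{K+1}/K=KD/u\ge\frac12KD(T/D)^{1/(K+2)}$, because $K^2\le2^{K+2}$. This proves the theorem in that range. If $T<K^2D$, then (6) gives $\bar R\ge T/(1700K)$, and we add a second construction.

*Construction 2.* Put $\epsilon=c\min\{1,\sqrt{D/T}\}/\ln(2K)$ for a small absolute constant $c>0$. Each candidate independently draws a uniform $Y\in[0,1]$ and a uniform $\mathbf r\in\{\pm1/\sqrt{d'}\}^{d'}$. Let
$$X=\tfrac12(Y,\mathbf r),\qquad\mu_\theta=\tfrac2M(1,\epsilon\theta).$$
Then $Mz(X)=Y+\epsilon\langle\theta,\mathbf r\rangle$ has density at most $1$. Every round has $\sum_i\Delta_{t,i}^2=4\epsilon^2/M^2$, so Lemma 12 gives $\bar\delta\le\epsilon\sqrt{2T/D}\le\sqrt2\,c/\ln(2K)$.

Fix a round, and let $g=\langle\theta,\mathbf r\rangle$ for the selected candidate. Let $\hat\theta$ be the posterior mean of $\theta$ before this round. Then $\mathbb E\,\hat\theta_i^2\le\mathbb E|\hat\theta_i|\le\delta_i$. The usual bounds for the maximum of $K$ subgaussian variables give, for small $c$,
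$$\mathbb E\,g\le\mathbb E\max_a\langle\hat\theta,\mathbf r_a\rangle\le\sqrt{2\bar\delta\ln K}\le\tfrac18,\qquad\mathbb E\,g^2\le\mathbb E\max_a\langle\theta,\mathbf r_a\rangle^2\lesssim\ln(2K).$$

Let $g'=\langle\theta,\mathbf r'\rangle$ for a fresh $\mathbf r'$. This variable is symmetric and independent of $g$. It has $\mathbb E\,g'^2=1$ and $\mathbb E\,g'^4\le3$, so Hölder's inequality gives $\mathbb E\,g'_+\ge1/(2\sqrt3)\ge1/4$.

The selected candidate has $Mz(x_t)\le1+\epsilon g$. Given $g$ and $g'$, a fresh candidate exceeds this value with probability $\min\{1,\epsilon(g'-g)_+\}$. Using $\min\{1,x\}\ge x-x^2/4$ for $x\ge0$, and then Jensen's inequality,
$$\mathbb E[1-U_{t,a_t}]\ \ge\ \epsilon\,\mathbb E(g'-\mathbb E\,g)_+-\frac{\epsilon^2}4\big(1+\mathbb E\,g^2\big)\ \ge\ \frac\epsilon{16}$$
for small $c$. Since $\mathbb E[1-\max_aU_a]=1/(K+1)$, this construction has $\bar R\ge T\epsilon/16-T/K$.

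Let $R^*$ be the worst-case regret of the algorithm. For $T<K^2D$, the two constructions give
$$T\epsilon/16\le R^*+T/K\le1701R^* .$$
Finally, $T\epsilon\ge c\,\Psi/\ln(2K)$. ∎

### A.4 Dependent Groups

**Proof of the upper bound in Theorem 9.** The claim is trivial for $T<D$. Otherwise put $\kappa=(d/(MT))^{2/3}\le1$, start with $A=S^{-2}\mathrm{Id}$, and act as follows in each round.

- If some candidate has $x^\top A^{-1}x>\kappa$, *explore*. Select the first such candidate, and add it and its reward to the ridge regression $(A,\hat\mu)$.
- Otherwise, compute for each group $a$ the fraction $\hat U_{t,a}$ of its $t-1$ earlier candidates whose value under the current $\hat\mu$ is below that of $X_{t,a}$. Select the group with the largest fraction, choosing arbitrarily if $t=1$.

Each exploration multiplies $\det A$ by more than $1+\kappa\ge2^\kappa$. So there are $N\le Q/\kappa$ explorations. They are determined by the slates alone, and Lemma 10 applies with $t_0=0$.

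With probability at least $1-1/T$, two statements hold in every round $t\ge2$. First, the bound of Lemma 10 holds for all candidates seen so far. Second, the empirical distribution function of each group's $t-1$ earlier expected rewards is within $\sqrt{\Lambda/(2(t-1))}$ of $F_a$.

The matrix $A$ only grows. Hence, under the current $\hat\mu$, every candidate from a non-exploring round has estimation error at most $\beta\sqrt\kappa$. In a non-exploring round $t\ge2$, it follows that
$$|\hat U_{t,a}-U_{t,a}|\le2M\beta\sqrt\kappa+\frac N{t-1}+\sqrt{\frac\Lambda{2(t-1)}}\qquad\text{for all }a.$$
The regret of the round is at most twice this bound. Summing over rounds,
$$\mathfrak R_T\lesssim\frac{Q\ln(2T)}\kappa+TM\beta\sqrt\kappa+\sqrt{\Lambda T}.$$
Both $d/\kappa$ and $TM\sqrt\kappa$ equal $D^{1/3}T^{2/3}$, which proves the claim. ∎

**Proof of the lower bound in Theorem 9.** We keep the notation of Appendix A.3. Lemma 12 does not use independence of the groups. Split $[0,1/4]$ into $d'$ equal *windows*, and put $\epsilon=\frac1{16}(D/T)^{1/3}$. Since $T\ge d^3D$, this is at most a quarter of a window's length.

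Draw a uniform $Y\in[0,1]$ and an independent fair bit $H$. The candidate of group 1 is *hidden* if $H=1$ and $Y\le1/4$. In that case $X_1=\frac12(Y,\mathbf e_i)$, where $i$ is the window containing $Y$. Otherwise $X_1=\frac12(Y,0)$. Every other group has $X_a=\frac12(Y',0)$, where $Y'=(Y+H/2)\bmod1$. Let $\mu_\theta=\frac4M(1,\epsilon\theta)$.

The variable $Y'$ is uniform, so it is the relative rank in each of the groups $2,\dots,K$. In group 1, $\frac M2z(X_1)$ equals $Y+\epsilon\theta_i$ for hidden candidates and $Y$ otherwise. Given $H$, this is a piecewise translation of $Y$ that is at most two-to-one. So $z(X_1)$ has density at most $M$.

A hidden candidate has rank at most $Y+2\epsilon\le Y+1/8$, while its competitors have rank $Y+1/2$. If $N$ counts the selections of hidden candidates, then $\mathbb E\,N\le3\bar R$. Only these selections have a nonzero $\Delta_{t,i}$, of size $4\epsilon/M$ for a single $i$. Lemma 12 gives
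$$\bar\delta^2\le24\epsilon^2\bar R/D .$$

Let $E_i$ be the event that $H=0$ and $Y$ lies in the middle half of window $i$. It has probability $1/(16d')$. Only the hidden candidates of window $i$ can be shifted across such a point. So on $E_i$, group 1 has rank $Y-\epsilon\theta_i/2$ and the other groups have rank $Y$.

The selection on $E_i$ is therefore a guess of $\theta_i$, and a wrong guess costs $\epsilon/2$. Lemma 12 gives $\bar R\ge T\epsilon(1-\bar\delta)/64$. According as $\bar\delta\ge1/2$ or not,
$$\bar R\ge\min\Big\{\frac D{96\epsilon^2},\ \frac{T\epsilon}{128}\Big\}\gtrsim D^{1/3}T^{2/3}.\qquad∎$$

### A.5 Absolutely Continuous Features

In any of the three constructions, add to each candidate an independent vector drawn uniformly from the ball of radius $\alpha\le1/4$. The features become absolutely continuous and stay in the unit ball. The density bound is preserved, and so is independence where it held. Each relative rank changes by at most $2\alpha MS$.

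A learner for the perturbed instance can be run on the original one by simulating the perturbations and passing on the original rewards. The KL divergence between the simulated and the true perturbed histories is at most $T\alpha^2S^2/2$. Regret is bounded by $T$, so Pinsker's inequality shows that the two regrets differ by $o(1)$ as $\alpha\to0$, uniformly over learners. Theorems 8 and 9 therefore hold for the perturbed instances once $\alpha$ is small enough. ∎
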